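\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Rad}[1]{#1^{\Delta}}
\newcommand{\of}{\overline{f}}
\newcommand{\st}{\ \ \text{subject to}\ \ }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal approximation of the worst-case optimal value derivative in linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well one can approximate Hlad\'{\i}k's worst-case derivative $d_w$ of the optimal value of a linear programming (LP) problem. For degenerate problems, both $d_w$ and its known upper bound are NP-hard to compute.

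For an LP problem with $m$ equations and any $\rho\geq1$, we give a randomized algorithm that approximates $d_w$ within the factor $\rho$ in time $\exp(5m/\rho)$ times a polynomial. It needs neither nondegeneracy nor a constraint qualification, and it has a counterpart for intervals of finite width. In particular, every positive constant multiple of $m/\log m$ is attained in polynomial time. Under the randomized exponential time hypothesis, the order $m/\rho$ of the exponent and the order $m/\log m$ of the factor are both optimal. The factor $m^{1-\varepsilon}$ is NP-hard, even for relative perturbations.

For strictly feasible problems, a single linear program gives an upper bound that is at most $4m\cdot d_w$. We also answer Hlad\'{\i}k's complexity questions: recognizing a basis that attains $d_w$ is DP-complete, and $d_w$ is polynomially computable for inequality constrained problems.
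\end{abstract}

\section{Introduction}

The response of the optimal value to changes of the data is a classical subject in linear programming. Derivatives in a prescribed direction go back to Mills~\cite{Mills} and Williams~\cite{Williams}. Jeroslow~\cite{Jeroslow} studied the limiting behavior of problems depending on one parameter, and Boveroux et al.~\cite{Boveroux} recently proved that optimizing over such a parameter is NP-complete. Independent perturbations of many coefficients lead to interval programming~\cite{Fiedler} and to robust sensitivity analysis~\cite{XuBurer}.

Hlad\'{\i}k~\cite{Hladik} proposed to measure sensitivity by the rate at which the worst optimal value grows when the coefficients are widened to intervals. He found a closed formula for nondegenerate problems. However, all the Netlib instances he tested were degenerate or had multiple optima. This paper studies the general case, with the aim of computing the measure up to a guaranteed factor.

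We work with the problem
\begin{align}\label{lp}
f(A,b,c)=\min\ c^Tx \st Ax=b,\ x\geq0,
\end{align}
where $A\in\Q^{m\times n}$, $b\in\Q^m$ and $c\in\Q^n$. Infeasible problems have value $+\infty$ and unbounded ones $-\infty$. The nominal problem is assumed to have a finite value $f^0$. Its primal and dual optimal sets are denoted by $X$ and $Y$.

Absolute values and inequalities are entrywise, $e$ is the all-ones vector, $e_i$ is the $i$th unit vector, $r_+=\max\{r,0\}$, and $\sgn(0)=1$. All inputs are rational and $L$ is their encoding length. For the standard facts on polynomial solvability of LP problems and on the sizes of their solutions, see~\cite{Schrijver}.

\paragraph{Interval linear programming.}
Fix nonnegative perturbation patterns $\Rad{A},\Rad{b},\Rad{c}$. The choice $(|A|,|b|,|c|)$ is referred to as \emph{relative perturbations}. For $\alpha\geq0$, the worst case optimal value is
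$$
\of(\alpha)=\sup\big\{f(A',b',c');\ |A'-A|\leq\alpha\Rad{A},\ |b'-b|\leq\alpha\Rad{b},\ |c'-c|\leq\alpha\Rad{c}\big\}.
$$
It is nondecreasing and $\of(0)=f^0$. For $s\in\{\pm1\}^m$, let $P_s(\alpha)$ be the LP problem
$$
f_s(\alpha)=f\big(A-\alpha\diag(s)\Rad{A},\ b+\alpha\diag(s)\Rad{b},\ c+\alpha\Rad{c}\big).
$$
Its equations can be written as
\begin{align}\label{residual}
Ax-b=\alpha\diag(s)(\Rad{A}x+\Rad{b}).
\end{align}
Rohn's formula \cite[Chap.~3]{Fiedler}, in which infinite values are allowed, states that
\begin{align}\label{rohn}
\of(\alpha)=\max_{s\in\{\pm1\}^m}f_s(\alpha).
\end{align}

\paragraph{Known results.}
The worst-case derivative of~\cite{Hladik} is
$$
d_w=\lim_{\alpha\to0^+}\frac{\of(\alpha)-f^0}{\alpha}.
$$
Put
$$
\psi(x,y)=|y|^T(\Rad{A}x+\Rad{b})+x^T\Rad{c}.
$$
For an optimal basis $B$, let $d_w(B)$ be the value of $\psi$ at the corresponding primal and dual solutions. Consider the regularity condition
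\begin{itemize}
\item[(R)] $A$ has full row rank, and there are $x^0>0$ and $y^0$ with $Ax^0=b$ and $A^Ty^0<c$.
\end{itemize}
Under this condition, Hlad\'{\i}k showed that $d_w=d_w(B)$ for some optimal basis, so that $d_w\leq\max_Bd_w(B)$. He also showed that both sides of this inequality are NP-hard to compute. His reduction uses norm maximization over a polytope, a type of problem for which Brieden~\cite{Brieden} excluded constant approximation factors. We know of no earlier approximation guarantee for $d_w$ with general patterns.

Three complexity questions are left open in~\cite{Hladik}. They concern testing $d_w=d_w(B)$ for a given $B$, finding a basis optimal for $P_s(\alpha)$ with infinitesimal $\alpha$, and computing $d_w$ under inequality constraints.

\paragraph{New results.}
A \emph{$\rho$-approximation} of $d_w$ is a value $v$ with $v\leq d_w\leq\rho v$. A randomized algorithm must return one with probability at least $2/3$. The main result is a pair of matching bounds.
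\begin{itemize}
\item A $\rho$-approximation can be found in randomized time $\exp(5m/\rho)\poly(L)$, without assuming (R) (Proposition~\ref{pApprox}).
\item Under the randomized exponential time hypothesis, the exponent cannot be reduced by more than a constant factor, and no polynomial algorithm attains a factor $o(m/\log m)$ (Proposition~\ref{pHard}).
\end{itemize}

The algorithm is a random walk on sign vectors. Its closest predecessor, from which we take the idea of a walk guided by linear programming, is due to Brakensiek and Guruswami~\cite{BG}, who build on Sch\"oning~\cite{Schoning}. Given a linear system with a solution in $\{\pm1\}^m$ and a fixed $\delta\in(0,1)$, they find a solution with $\delta\leq|y_i|\leq1$ in time $(1+\delta)^m$ times a polynomial. In our problem the hidden vector is a dual solution, whose entries have unknown magnitudes that may differ exponentially. We handle this by making each coordinate geometrically less likely to be chosen whenever it is flipped. The magnitudes then affect only the polynomial factor in the running time.

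\paragraph{Structure of the paper.}
Section~\ref{sDw} begins with the exact computation of $d_w$. Section~\ref{ssWalk} presents the random walk, and Section~\ref{ssBound} gives a deterministic upper bound. The lower bounds and the complexity of recognizing an attaining basis are in Section~\ref{ssCompl}. Section~\ref{ssOther} treats inequality constraints, and Section~\ref{sEx} contains examples.

\section{Worst-case optimal value derivatives}\label{sDw}

\paragraph{Uncertain equations.}
Two kinds of rows need no choice of sign in \eqref{rohn}. Row $i$ is \emph{exact} if the $i$th rows of $\Rad{A}$ and $\Rad{b}$ vanish; then $s_i$ is irrelevant. Row $i$ \emph{has a slack} if some variable has column $e_i$ and cost $0$, both with zero patterns. Eliminating this variable turns the $i$th equation in \eqref{residual} into an inequality $\leq$, which is most restrictive for $s_i=-1$.

Let $K$ be the set of all other rows, let $k=|K|\leq m$, and put
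$$
S=\{s\in\{\pm1\}^m;\ s_i=-1\text{ for all }i\notin K\}.
$$
Then $\of(\alpha)=\max_{s\in S}f_s(\alpha)$.

\paragraph{Removing the limit.}
Jeroslow~\cite{Jeroslow} treated an infinitesimal parameter by the simplex method over the field of rational functions. A standard root bound lets us substitute an explicit number instead. Similar estimates appear in~\cite{Boveroux}.

\begin{lemma}\label{lSmall}
Given a rational $\rho\geq1$, one can compute in polynomial time a rational $\alpha_0>0$ such that the following holds for all $s,t\in\{\pm1\}^m$.
\begin{enumerate}[(1)]
\item On $(0,\alpha_0]$, the function $f_s$ is identically $+\infty$, identically $-\infty$, or a rational function given by one optimal basis. Given $s$, the function and the basis can be computed in polynomial time.
\item If $f_s(\alpha)\geq f_t(\alpha/\rho)$ holds for $\alpha=\alpha_0$, then it holds for all $\alpha\in(0,\alpha_0]$.
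\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying all data and patterns by a positive number multiplies every $f_s$ by that number. So let them be integers of absolute value at most $D\geq1$. Let $M_s(\alpha)$ be the constraint matrix of $P_s(\alpha)$ bordered by the right-hand side and the objective, with $0$ in the corner. Each of its minors is an integer polynomial of degree at most $m+1$, and the absolute values of its coefficients sum to at most $H=(m+1)!\,(2D)^{m+1}$.

Let $p$ be the numerator of $\rho$. Let $F,G$ be minors of $M_s$ and $F',G'$ minors of $M_t$, taken with arbitrary signs; the empty minor is $1$. Then
\begin{align}\label{cross}
p^{m+1}\big(F(\alpha)G'(\alpha/\rho)-F'(\alpha/\rho)G(\alpha)\big)
\end{align}
has integer coefficients of absolute value at most $2p^{m+1}H^2$. Put $\alpha_0=1/(2+2p^{m+1}H^2)$. By Cauchy's root bound, all minors and all polynomials \eqref{cross} have constant sign on $(0,\alpha_0]$ or vanish identically.

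The signs of the minors determine whether the equations are consistent and which sets of rows are maximal independent. Fix one such set. By Cramer's rule, the signs also determine the bases and their primal and dual feasibility. Thus infeasibility, unboundedness and the optimal bases do not depend on $\alpha\in(0,\alpha_0]$, and they can be examined by solving $P_s(\alpha_0)$. The value of an optimal basis is, up to sign, a quotient of two minors, and these are computed by interpolation. This proves (1).

Statement (2) follows from (1) if one of the two functions is infinite. Otherwise it follows from the constant signs of \eqref{cross} and of the denominators.
\end{proof}

Part (1) settles the question on infinitesimal $\alpha$. It also shows that
$$
d_s=\lim_{\alpha\to0^+}\frac{f_s(\alpha)-f^0}{\alpha}\in\Q\cup\{\pm\infty\}
$$
exists for every $s$.

\begin{proposition}\label{pExact}
Each $d_s$ is computable in polynomial time, and $d_w=\max_{s\in S}d_s\in[0,+\infty]$. Hence $d_w$ is computable in time $2^k\poly(L)$.
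\end{proposition}

\begin{proof}
The one-sided limit of a rational function at zero is read off from the lowest order terms of its numerator and denominator. The limit commutes with the finite maximum over $S$, and $\of(\alpha)\geq f^0$.
\end{proof}

\subsection{Approximation by a random walk}\label{ssWalk}

We first work with a fixed $\alpha>0$. Put $\delta=1/\rho$, and call $s\in S$ \emph{good} if $f_s(\alpha)\geq\of(\delta\alpha)$. The next lemma shows that a sign vector that is not good yields an inequality for one fixed, unknown vector $y$.

\begin{lemma}\label{lCut}
There is $y\in\Q^m$, of encoding length bounded by a fixed polynomial in those of the data, $\alpha$ and $\rho$, with the following property. If $s\in S$ and $x$ is feasible for $P_s(\alpha)$ with $(c+\alpha\Rad{c})^Tx<\of(\delta\alpha)$, then $\lambda=\Rad{A}x+\Rad{b}\geq0$ satisfies
\begin{align}\label{cut}
\sum_{i\in K}\lambda_i\big(\delta|y_i|-s_iy_i\big)>0.
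\end{align}
\end{lemma}

\begin{proof}
Choose $t\in S$ with $f_t(\delta\alpha)=\of(\delta\alpha)\geq f^0$, and let $(A',b',c')$ be the data of $P_t(\delta\alpha)$. If the value is finite, let $y$ be a dual optimal solution, so that
$$
A'^Ty\leq c'\leq c+\alpha\Rad{c},\qquad b'^Ty=\of(\delta\alpha).
$$
If it is $+\infty$, the Farkas lemma gives $y$ with $A'^Ty\leq0$ and $b'^Ty=1$. In both cases $y$ can be chosen of polynomial size, and $y^T(b'-A'x)>0$ for every $x$ as in the statement. By \eqref{residual},
$$
b'-A'x=b-Ax+\delta\alpha\diag(t)\lambda=\alpha\diag(\delta t-s)\lambda.
$$
Hence $\sum_{i=1}^m\lambda_iy_i(\delta t_i-s_i)>0$. For an exact row, $\lambda_i=0$. For a row with a slack, $y_i\leq0$ and $\delta t_i-s_i=1-\delta\geq0$. So the terms with $i\notin K$ are nonpositive. In the other terms, use $t_iy_i\leq|y_i|$.
\end{proof}

The following estimate bounds the cost of one coordinate, however many times it is flipped.

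\begin{lemma}\label{lProd}
Let $0<\delta\leq1/6$, $g=(1+\delta)/(1-\delta)$, $0\leq\xi\leq\delta$ and $\sigma\in\{\pm1\}$. For an integer $r\geq0$, define
$$
\Pi(r,\xi,\sigma)=\prod_{\ell=0}^{r-1}\Big(1+\xi g^{\ell}\big(\delta-(-1)^{\ell}\sigma\big)\Big)_+ .
$$
Then $\Pi(r,\xi,\sigma)\leq\exp(5\delta)$. Moreover, $\Pi(r,\xi,\sigma)=0$ if $r\geq2$ and $(1-\delta)\xi g^{r-2}\geq1$.
\end{lemma}

\begin{proof}
The factors alternate between the forms $1+(1+\delta)\xi g^\ell$ and $(1-(1-\delta)\xi g^\ell)_+$. One of the last two has the second form, which proves the last statement.

If $\sigma=1$, the first factor is at most $1$ and we omit it. Since $(1-\delta)g=1+\delta$, the remaining factors are
$$
1+a_0,\quad(1-a_0)_+,\quad1+a_1,\quad(1-a_1)_+,\quad\dots,
$$
where $a_j=a_0g^{2j}$ and $0\leq a_0\leq(1+\delta)g\delta\leq2\delta$. A complete pair has the product $(1-a_j^2)_+\leq\exp(-a_j^2)\leq1$. So it suffices to consider a product ending with $1+a_j$. Put
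$$
h=g^4-1=\frac{8\delta(1+\delta^2)}{(1-\delta)^4}\in[8\delta,18\delta].
$$
Then $\sum_{i<j}a_i^2=(a_j^2-a_0^2)/h$, and the product is at most
\[
\exp\Big(a_j-\frac{a_j^2}{h}+\frac{a_0^2}{h}\Big)
\leq\exp\Big(\frac h4+\frac{a_0^2}{h}\Big)
\leq\exp\Big(\frac{9\delta}{2}+\frac{\delta}{2}\Big).\qedhere
\]
\end{proof}

\begin{proposition}\label{pWalk}
Given rational $\alpha>0$ and $\rho\geq1$, a randomized algorithm running in time $\exp(5k/\rho)\poly(L)$ returns $s\in S$ such that, with probability at least $2/3$,
$$
f_s(\alpha)\geq\of(\alpha/\rho).
$$
\end{proposition}

\begin{proof}
If $\rho>\max\{k,6\}$, replace it by $\max\{k,6\}$. This strengthens the conclusion and changes $\exp(5k/\rho)$ by a bounded factor. If $\rho\leq6$, enumerate $S$, which is allowed since $2^k\leq\exp(5k/6)$. So let $6<\rho\leq k$, and let $g$ be as in Lemma~\ref{lProd}.

Let $y$ be the vector from Lemma~\ref{lCut}. From the bound on its size we compute an integer $R$ of polynomial encoding length such that $1/R\leq|y_i|\leq R$ whenever $y_i\neq0$. Put
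$$
T=2+\lceil\rho\rceil\,\lceil\log_2(2\rho R^2)\rceil .
$$
Then $T$ is polynomially bounded. Since $g^{\rho}\geq2$, we have $g^{T-2}\geq2\rho R^2$.

\emph{The walk.} Start with $s=-e$ and with counters $r_i=0$, $i\in K$. Repeat the following steps.
\begin{enumerate}[1.]
\item Solve $P_s(\alpha)$ and record its value. If it is infeasible, stop. If it is unbounded, take a feasible $x$ with objective value below $f^0$. Otherwise take an optimal $x$.
\item Put $\lambda=\Rad{A}x+\Rad{b}$ and $J=\{i\in K;\ r_i<T,\ \lambda_i>0\}$. If $J=\emptyset$, stop.
\item Choose $i\in J$ with probability $\lambda_ig^{-r_i}/\Lambda$, where $\Lambda=\sum_{j\in J}\lambda_jg^{-r_j}$. Replace $s_i$ by $-s_i$ and increase $r_i$ by one.
\end{enumerate}
The walk makes at most $kT$ flips and all numbers have polynomial size. We claim that it visits a good vector with probability at least $\exp(-5\delta k)$.

\emph{The weight.} For the analysis, put $\xi_i=\delta|y_i|/R$ and $\sigma_i=-\sgn(y_i)$. Assign to the current state the weight
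$$
W=\prod_{i\in K}\Pi(r_i,\xi_i,\sigma_i).
$$
Initially $W=1$, and Lemma~\ref{lProd} gives $0\leq W\leq\exp(5\delta k)$ at all times. If $y_i\neq0$, then $(1-\delta)\xi_ig^{T-2}\geq2(1-\delta)\geq1$. By the same lemma,
\begin{align}\label{retired}
W>0\ \text{ and }\ r_i=T\quad\Longrightarrow\quad y_i=0.
\end{align}

Suppose that $s$ is not good and $W>0$. Then $P_s(\alpha)$ is feasible, and the point chosen in step~1 has objective value below $\of(\delta\alpha)$. So \eqref{cut} holds. By \eqref{retired}, its terms with $i\notin J$ vanish. In particular $J\neq\emptyset$, and the walk continues. We have $s_iy_i=(-1)^{r_i}\sigma_i|y_i|$, so flipping $s_i$ multiplies $W$ by
$$
\Big(1+\frac{\delta}{R}\,g^{r_i}\big(\delta|y_i|-s_iy_i\big)\Big)_+ .
$$
The conditional expectation of this factor is at least
$$
1+\frac{\delta}{R\Lambda}\sum_{i\in J}\lambda_i\big(\delta|y_i|-s_iy_i\big)\geq1.
$$

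Now freeze the process as soon as $s$ is good or $W=0$. The walk cannot stop earlier, so this happens within $kT$ flips. Until then, no step decreases the expectation of $W$. The frozen weight is positive only if $s$ is good, whence
$$
1\leq\mathbb{E}\,W_{\text{frozen}}\leq\exp(5\delta k)\cdot\Pr(\text{a good vector is visited}).
$$
This proves the claim.

\emph{Repetition.} Run the walk independently at least $2\exp(5\delta k)$ times, and return the recorded vector with the largest value. The failure probability is at most $\exp(-2)$. Each choice in step~3 is implemented with fair bits by rejection sampling, using at most two trials on average. Cutting the computation off at ten times the resulting bound on the expected number of trials adds at most $1/10$ to the failure probability. Finally, $\exp(-2)+1/10<1/3$.
\end{proof}

\begin{proposition}\label{pApprox}
Given a rational $\rho\geq1$, a randomized algorithm running in time $\exp(5k/\rho)\poly(L)$ returns $s\in S$ and the exact value $d_s\leq d_w$. With probability at least $2/3$,
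$$
d_w\leq\rho\,d_s .
$$
In particular, for every fixed $C>0$, the factor $\max\{1,\,k/(C\log L)\}$ is attained in randomized polynomial time.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{pWalk} with $\alpha=\alpha_0$ from Lemma~\ref{lSmall}, and compute $d_s$ by Proposition~\ref{pExact}. If the algorithm succeeds, then $f_s(\alpha_0)\geq f_t(\alpha_0/\rho)$ for all $t\in S$. By Lemma~\ref{lSmall}(2), $f_s(\alpha)\geq\of(\alpha/\rho)$ on $(0,\alpha_0]$. Subtracting $f^0$, dividing by $\alpha$ and passing to the limit gives $d_s\geq d_w/\rho$.
\end{proof}

Since $k\leq m\leq L$, the polynomial time factor is at most $\max\{1,\,m/(C\log m)\}$ for $m\geq2$.

\subsection{A deterministic upper bound}\label{ssBound}

The upper bound $\rho\,d_s$ holds only with a prescribed probability. Under (R), we now derive one that always holds. We start from a consequence of \eqref{rohn} and the marginal value theorem of Mills and Williams \cite{Mills,Williams}. Its proof is the classical one and is included for completeness.

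\begin{lemma}\label{lMaxMin}
Under (R), the sets $X$ and $Y$ are compact and
$$
d_w=\max_{y\in Y}\,\min_{x\in X}\,\psi(x,y).
$$
\end{lemma}

\begin{proof}
Fix $s\in\{\pm1\}^m$ and let $(A_\alpha,b_\alpha,c_\alpha)$ be the data of $P_s(\alpha)$. For small $\alpha\geq0$, the full row rank gives feasible points $x^0_\alpha$ tending to $x^0$, and $y^0$ remains strictly dual feasible. So optimal pairs exist, and each such pair $(x_\alpha,y_\alpha)$ satisfies
$$
(c_\alpha-A_\alpha^Ty^0)^Tx_\alpha+(c_\alpha-A_\alpha^Ty_\alpha)^Tx^0_\alpha=c_\alpha^Tx^0_\alpha-b_\alpha^Ty^0 .
$$
The right-hand side is bounded. The entries of $c_\alpha-A_\alpha^Ty^0$ and $x^0_\alpha$ are positive and bounded away from zero. Hence the nonnegative vectors $x_\alpha$ and $c_\alpha-A_\alpha^Ty_\alpha$ are uniformly bounded, and by the rank condition so is $y_\alpha$. The case $\alpha=0$ gives compactness.

The Lagrangian $c_\alpha^Tx+y^T(b_\alpha-A_\alpha x)$ equals $c^Tx+y^T(b-Ax)+\alpha\psi_s(x,y)$, where
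$$
\psi_s(x,y)=y^T\diag(s)(\Rad{A}x+\Rad{b})+x^T\Rad{c}.
$$
Let $x\in X$ and $y\in Y$. At $(x_\alpha,y)$, the Lagrangian equals $f_s(\alpha)$ and its nominal part is at least $f^0$. At $(x,y_\alpha)$, it is at least $f_s(\alpha)$ and its nominal part equals $f^0$. Thus
$$
\psi_s(x_\alpha,y)\leq\frac{f_s(\alpha)-f^0}{\alpha}\leq\psi_s(x,y_\alpha).
$$
A limit point $(x',y')$ of $(x_\alpha,y_\alpha)$ as $\alpha\to0^+$ lies in $X\times Y$, and
$$
\max_{y\in Y}\psi_s(x',y)\leq d_s\leq\min_{x\in X}\psi_s(x,y').
$$
It follows that $d_s=\max_{y\in Y}\min_{x\in X}\psi_s(x,y)$. Now maximize over $s$. For a fixed $y$, the choice $s=\sgn(y)$ is best for all $x\geq0$ at once.
\end{proof}

For $u\geq0$ define
$$
\varphi(u)=\min_{x\in X}\big(u^T(\Rad{A}x+\Rad{b})+x^T\Rad{c}\big),
$$
so that $d_w=\max_{y\in Y}\varphi(|y|)$. The function $\varphi$ is continuous and nondecreasing, and $\varphi(u/\rho)\geq\varphi(u)/\rho$ for $\rho\geq1$. Fix a dual optimal solution $\hat y$ returned by a polynomial LP algorithm, and put
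\begin{align*}
U=\max\ \varphi(|\hat y|+w)\st{}&y\in Y,\ w\geq0,\ \text{and for }i=1,\dots,m:\\
&p^i,q^i\in Y,\quad p^i+q^i=y+\hat y,\quad w_i=p^i_i-q^i_i .
\end{align*}
We analyze $U$ by the plank theorem of Ball~\cite{Ball}; see~\cite{AP} for a short proof. Plank theorems were applied to a related quantity, the componentwise distance to singularity, by Zhang~\cite{Zhang}. A plank is the region between two parallel hyperplanes. Its relative width is its width divided by the width of the given body in the normal direction.

\begin{lemma}[Ball]\label{lBall}
If finitely many planks cover a centrally symmetric convex body, then their relative widths sum to at least~$1$.
\end{lemma}

The set $Y$ need not be symmetric. The constraints defining $U$ let the optimization select a symmetric subset of it.

\begin{proposition}\label{pBound}
Under (R), the value $U$ is computed by one LP problem of polynomial size, and
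$$
d_w\leq U\leq4m\,d_w .
$$
If the dual optimal solution is unique, then $U=d_w$.
\end{proposition}

\begin{proof}
Since $X=\{x\geq0;\ Ax=b,\ c^Tx\leq f^0\}$, duality gives
$$
\varphi(u)=u^T\Rad{b}+\max\big\{b^Tv-f^0\kappa;\ A^Tv-\kappa c\leq(\Rad{A})^Tu+\Rad{c},\ \kappa\geq0\big\}.
$$
Substituting $u=|\hat y|+w$ and $Y=\{y;\ A^Ty\leq c,\ b^Ty=f^0\}$ turns the definition of $U$ into a linear program. If $Y=\{\hat y\}$, then $w=0$ and $U=d_w$.

For any $y\in Y$, take $\{p^i,q^i\}=\{y,\hat y\}$, ordered so that $w=|y-\hat y|$. Then $|\hat y|+w\geq|y|$, and therefore $U\geq d_w$.

Conversely, take an optimal solution in the definition of $U$. The set
$$
\mathcal{C}=Y\cap(y+\hat y-Y)
$$
is compact, convex and centrally symmetric, and it contains $\hat y$ and all $p^i,q^i$. Its projection on the $i$th coordinate is an interval $I_i\ni\hat y_i$ of length $\omega_i\geq w_i$. Put $h_i=(|\hat y_i|+\omega_i)/(4m)$. We show that some $y'\in\mathcal{C}$ satisfies $|y'|\geq h$.

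If $\omega_i=0$, or if $J_i=I_i\cap[-h_i,h_i]$ is empty, then the $i$th inequality holds on all of $\mathcal{C}$. For any other $i$, let $\ell_i\leq2h_i$ be the length of $J_i$. The distance from $\hat y_i$ to $J_i$ is at most $\omega_i-\ell_i$, so $|\hat y_i|\leq h_i+\omega_i-\ell_i$. Hence $(4m-1)h_i+\ell_i\leq2\omega_i$, and
$$
\ell_i\leq\frac{4\omega_i}{4m+1}<\frac{\omega_i}{m}.
$$
Enlarge each such $J_i$ to an open interval of length below $\omega_i/m$. In the affine hull of $\mathcal{C}$, these intervals define planks of total relative width below $1$. By Lemma~\ref{lBall}, some $y'\in\mathcal{C}$ avoids them all, and then $|y'|\geq h$. Consequently,
\[
d_w\geq\varphi(|y'|)\geq\varphi\Big(\frac{|\hat y|+w}{4m}\Big)\geq\frac{U}{4m}.\qedhere
\]
\end{proof}

\subsection{Computational complexity}\label{ssCompl}

All our lower bounds come from one construction. A \emph{formula} is a conjunction of distinct clauses, each with three literals on distinct variables. Every instance of 3-SAT takes this form after adding at most two variables.

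\begin{lemma}\label{lGap}
Given a formula with $N$ variables and an integer $q\geq1$, one can construct in time $\poly(N,q)$ a problem \eqref{lp} satisfying (R), with $m=N(2q+1)+1$ and $A\in\{0,\pm1\}^{m\times n}$, such that for relative perturbations
$$
d_w=\begin{cases}2(2q+1)&\text{if the formula is satisfiable},\\ 2&\text{otherwise.}\end{cases}
$$
\end{lemma}

\begin{proof}
We describe the dual problem, $\max b^Ty$ subject to $A^Ty\leq c$. Its variables are $\tau$ and $y_{j,t}$ for $j=1,\dots,N$ and $t=-q,\dots,q$. Write $z_j=y_{j,0}$. We maximize $\tau$ subject to
\begin{align}
\tau+y_{j,t}-y_{j,t+1}\leq1,\quad \tau-y_{j,t}+y_{j,t+1}&\leq-1
 &&\text{for all $j$ and }-q\leq t<q,\label{chain}\\
\pm z_j&\leq3q&&\text{for all }j,\label{box}\\
-\textstyle\sum_{j\in\Gamma}\epsilon_{\Gamma,j}z_j&\leq3q&&\text{for all clauses }\Gamma.\label{clause}
\end{align}
Here $\epsilon_{\Gamma,j}$ is $1$ if variable $j$ occurs positively in $\Gamma$, and $-1$ if it is negated. Let $Z\subseteq\R^N$ be the polytope given by \eqref{box} and \eqref{clause}.

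We first check (R). The point $\tau=-1$, $y_{j,t}=-t$ is strictly feasible. If all left-hand sides vanish, then all variables vanish, so $A$ has full row rank. To obtain a positive primal solution, give the weight $1/(4Nq)$ to every column in \eqref{chain}; this combination equals $b$. Give the weight $1$ to the columns in \eqref{clause}, and cancel their sum by positive weights on the columns in \eqref{box}.

Adding a pair in \eqref{chain} gives $\tau\leq0$. Hence $f^0=0$, and $Y$ consists of the points
$$
\tau=0,\qquad y_{j,t}=z_j-t,\qquad z\in Z.
$$
By complementary slackness with $z=0$, every $x\in X$ vanishes on the columns in \eqref{box} and \eqref{clause}. The primal equations indexed by $y_{j,-q},y_{j,-q+1},\dots$ then successively force equal weights on the two columns of each pair in \eqref{chain}. The equation indexed by $\tau$ says that the weights sum to $1$. Conversely, all such nonnegative vectors are feasible and have cost $0$. Thus $X$ is a simplex, whose vertex $x^{j,t}$ has the weight $1/2$ on both columns of the pair $(j,t)$.

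For relative perturbations and $y\in Y$, we have $|y|^T|b|=|\tau|=0$ and $|c|^Tx^{j,t}=1$. So
\begin{align}\label{vertexvalue}
\psi(x^{j,t},y)=|z_j-t|+|z_j-t-1|+1 .
\end{align}
The minimum of \eqref{vertexvalue} over $-q\leq t<q$ is $2+2(|z_j|-q)_+$. Lemma~\ref{lMaxMin} now yields
$$
d_w=2+2\max_{z\in Z}\,\min_j\,(|z_j|-q)_+ .
$$
A satisfying assignment gives a point of $Z\cap\{\pm3q\}^N$, and then $d_w=2+4q$ by \eqref{box}. Conversely, let $z\in Z$ satisfy $|z_j|>q$ for all $j$. A clause falsified by $\sgn(z)$ would violate \eqref{clause}, so $\sgn(z)$ is a satisfying assignment. Hence $d_w=2$ for an unsatisfiable formula.
\end{proof}

The randomized exponential time hypothesis (cf.~\cite{IP}) asserts that, for some $\eta>0$, no bounded-error randomized algorithm solves 3-SAT with $N$ variables in time $2^{\eta N}\poly(N)$.

\begin{proposition}\label{pHard}
The following statements hold even for relative perturbations of problems that satisfy (R) and have $A\in\{0,\pm1\}^{m\times n}$.
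\begin{enumerate}[(1)]
\item For every fixed $\varepsilon\in(0,1)$, it is NP-hard to compute an $m^{1-\varepsilon}$-approximation of $d_w$.
\item Under the randomized exponential time hypothesis, there is no $\rho\geq1$ for which a $\rho$-approximation can be computed in randomized time $2^{\eta m/(4\rho)}\poly(L)$.
\item Under the same hypothesis, no randomized polynomial algorithm attains a factor $o(m/\log m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lGap}, any factor smaller than $2q+1=(m-1)/N$ decides satisfiability. The constructed instances have $L=\poly(m)$.

(1) Take $q=(2N)^{\lceil1/\varepsilon\rceil}$. The construction is polynomial and $m^{\varepsilon}\geq2N$. Therefore $m^{1-\varepsilon}\leq m/(2N)<(m-1)/N$.

(2) Take $q=\lceil\rho/2\rceil$. Then $\rho<2q+1\leq4\rho$, so $m\leq4\rho N+1$. Satisfiability would be decided in time $2^{\eta N}\poly(N)$.

(3) Suppose that the construction and the algorithm together take time $O(m^a)$. Fix a rational $\beta\in(0,\eta/a)$ and take $q=2^{\lceil\beta N\rceil}$. Then $\log m=\Theta(N)$, so $(m-1)/N=\Theta(m/\log m)$. This exceeds the approximation factor for large $N$. The total time is $2^{a\beta N}\poly(N)$, a contradiction.
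\end{proof}

Parts (2) and (3) match the two statements of Proposition~\ref{pApprox}.

The construction also settles the recognition of attaining bases. Recall that DP is the class of intersections of a language in NP with a language in coNP. Given two formulas $\Phi_1,\Phi_2$, it is DP-complete to decide whether $\Phi_1$ is satisfiable and $\Phi_2$ is not~\cite{PY}.

\begin{proposition}\label{pDP}
Given an optimal basis $B$, it is DP-complete to decide whether $d_w=d_w(B)$. Hardness holds under (R) and for relative perturbations.
\end{proposition}

\begin{proof}
By Proposition~\ref{pExact}, a sign vector certifies $d_w\geq d_w(B)$, and likewise $d_w>d_w(B)$. So the problem is in DP.

We next describe some optimal bases of the problem in Lemma~\ref{lGap}. Take a vertex $z$ of $Z$ and a pair $(j,t)$. Select both constraints of this pair, one constraint from every other pair in \eqref{chain}, and $N$ linearly independent constraints of $Z$ active at $z$. These are $2qN+1+N=m$ constraints. As equations, they have the unique solution $\tau=0$, $y_{j',t'}=z_{j'}-t'$. So they form a dual feasible basis. It contains the support of $x^{j,t}$, so it is optimal, and its value $d_w(B)$ is \eqref{vertexvalue}.

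Given $\Phi_1$ and $\Phi_2$, add to $\Phi_1$ a variable that occurs in no clause. Apply Lemma~\ref{lGap} to $\Phi_1$ with $q=1$ and to $\Phi_2$ with $q=2$, and form the block diagonal sum of the two problems. It satisfies (R), and by Lemma~\ref{lMaxMin} the derivatives add. They lie in $\{2,6\}$ and $\{2,10\}$, respectively. Hence $d_w=8$ if and only if $\Phi_1$ is satisfiable and $\Phi_2$ is not.

Compute any vertices $z^1,z^2$ of the two polytopes $Z$. The coordinate of $z^1$ belonging to the added variable is $\pm3$. Taking the interval $[t,t+1]\subseteq[-1,1]$ nearest to it gives an optimal basis of the first block with the value $6$.

If $|z^2_j|>2$ for all $j$, then $\Phi_2$ is satisfiable, and we output a fixed negative instance, such as Example~\ref{exHladik} with $B=\{1,2\}$. Otherwise some $z^2_j$ lies in an interval $[t,t+1]\subseteq[-2,2]$, which gives an optimal basis of the second block with the value $2$. The union $B$ of the two bases is optimal and has $d_w(B)=8$.
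\end{proof}

\subsection{Other LP forms}\label{ssOther}

Propositions~\ref{pExact}--\ref{pApprox} depend exponentially only on $k$. They therefore apply to systems of equations and inequalities, with only the uncertain equations counted.

\begin{corollary}
For the problems $\min\{c^Tx;\ Ax\leq b,\ x\geq0\}$ and $\min\{c^Tx;\ Ax\leq b\}$ with a finite nominal value, $d_w$ is computable exactly in deterministic polynomial time.
\end{corollary}

\begin{proof}
Splitting the free variables into differences of nonnegative ones, with duplicated patterns, preserves the worst case optimal value; see \cite{GHR} and \cite[Sec.~2.5]{Hladik}. So it suffices to treat the first form. After adding unperturbed slack variables we have $k=0$, and Proposition~\ref{pExact} applies.
\end{proof}

\section{Examples}\label{sEx}

\begin{example}\label{exHladik}
The degenerate instance of \cite[Example~1]{Hladik} has relative perturbations and
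$$
A=\begin{pmatrix}5&-7&1\\7&-10&1\end{pmatrix},\quad b=(1,0)^T,\quad c=(12,-17,2)^T.
$$
Here $Y=\{(1,1)^T\}$, and $X$ is the segment between $(10,7,0)^T$ and $(0,\frac13,\frac{10}3)^T$. Condition (R) holds with the midpoint of $X$ and $y^0=(-3,\,3.82)^T$. The optimal bases $\{1,2\}$ and $\{2,3\}$ have the values $479$ and $77/3$. The bound $\max_Bd_w(B)$ is thus $479$, whereas Proposition~\ref{pBound} gives $U=d_w=77/3$.
\end{example}

\begin{example}
The bound $\max_Bd_w(B)$ has no approximation guarantee even for $m=1$. Take the constraint $x_1+x_2=1$ with $c=0$, $\Rad{A}=0$, $\Rad{b}=0$ and $\Rad{c}=(1,\varepsilon)^T$, where $0\leq\varepsilon<1$. The two optimal bases have the values $1$ and $\varepsilon$, while $U=d_w=\varepsilon$.
\end{example}

\begin{example}
Without (R), the derivative need not be attained at any basis. Minimize $-x_1$ subject to $x_1+x_2=1$, $x_3=0$, $x\geq0$. Let the only uncertain entry be the zero coefficient of $x_1$ in the second equation, with pattern $1$. The equation $\alpha x_1+x_3=0$ forces $x_1=0$. So $f^0=-1$ and $\of(\alpha)=0$ for all $\alpha>0$, which gives $d_w=+\infty$. Proposition~\ref{pApprox} covers such problems, and in particular it decides whether $d_w$ is finite in randomized polynomial time.
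\end{example}

\section{Conclusion}

The worst-case derivative can be approximated within the factor $\rho$ in randomized time $2^{O(m/\rho)}\poly(L)$ for every LP problem with a finite optimal value. Under the randomized exponential time hypothesis, the order of this exponent is optimal, and the threshold for polynomial algorithms is $m/\log m$. The algorithm also returns a perturbation that realizes the reported rate of growth. Inequality constrained problems are solved exactly in polynomial time, while recognizing an attaining basis is DP-complete in general.

Our deterministic guarantee is $4m$ and requires strict feasibility. It remains open whether the factor $O(m/\log m)$ can be reached without randomization, and what the best constant in the exponent is.

\begin{thebibliography}{99}

\bibitem{AP} A.~Akopyan and A.~Polyanskii. A short proof of Ball's plank theorem. arXiv:2609.36163, 2026.

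\bibitem{Ball} K.~Ball. The plank problem for symmetric bodies. \emph{Invent. Math.}, 104:535--543, 1991.

\bibitem{Boveroux} L.~Boveroux, M.~Carvalho, A.~Lodi, and Q.~Louveaux. On the complexity of linear programs with parametric constraint matrices. arXiv:2610.20422, 2026.

\bibitem{BG} J.~Brakensiek and V.~Guruswami. Bridging between 0/1 and linear programming via random walks. In \emph{Proc. 51st STOC}, 2019. arXiv:1904.04860.

\bibitem{Brieden} A.~Brieden. Geometric optimization problems likely not contained in APX. \emph{Discrete Comput. Geom.}, 28:201--209, 2002.

\bibitem{Fiedler} M.~Fiedler, J.~Nedoma, J.~Ram\'{\i}k, J.~Rohn, and K.~Zimmermann. \emph{Linear Optimization Problems with Inexact Data}. Springer, 2006.

\bibitem{GHR} E.~Garajov\'a, M.~Hlad\'{\i}k, and M.~Rada. Interval linear programming under transformations: optimal solutions and optimal value range. \emph{Cent. Eur. J. Oper. Res.}, 27:601--614, 2019.

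\bibitem{Hladik} M.~Hlad\'{\i}k. Linear programming sensitivity measured by the optimal value worst-case analysis. \emph{Optim. Methods Softw.}, 39(5):1168--1184, 2024. Numbering as in arXiv:2307.06733.

\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. Syst. Sci.}, 62:367--375, 2001.

\bibitem{Jeroslow} R.~G. Jeroslow. Asymptotic linear programming. \emph{Oper. Res.}, 21(5):1128--1141, 1973.

\bibitem{Mills} H.~D. Mills. Marginal values of matrix games and linear programs. In \emph{Linear Inequalities and Related Systems}. Princeton University Press, 1956.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. The complexity of facets (and some facets of complexity). \emph{J. Comput. Syst. Sci.}, 28:244--259, 1984.

\bibitem{Schoning} U.~Sch\"oning. A probabilistic algorithm for $k$-SAT and constraint satisfaction problems. In \emph{Proc. 40th FOCS}, pages 410--414, 1999.

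\bibitem{Schrijver} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Williams} A.~C. Williams. Marginal values in linear programming. \emph{J. Soc. Indust. Appl. Math.}, 11(1):82--94, 1963.

\bibitem{XuBurer} G.~Xu and S.~Burer. Robust sensitivity analysis of the optimal value of linear programming. arXiv:1509.04682, 2015.

\bibitem{Zhang} T.~Zhang. Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423, 2026.

\end{thebibliography}

\end{document}
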